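# A Sharp Threshold for Matrix Completion with Nonnegative Factors Larger than the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative factors of a rank-$r$ matrix may need an inner dimension $q>r$. Xu, Yin, Wen and Zhang allow for this in their model for matrix completion with nonnegative factors. This paper asks whether the model can then recover the matrix, which is impossible without the sign constraints. We answer the question for $n\times n$ matrices whose rows and columns come from two fixed distributions. If every minimal nonnegative factorization attains equality in Sylvester's rank inequality, recovery has a sharp threshold at $\kappa^{-1}n\log n$ random samples, where $\kappa>0$ is a geometric constant. Above the threshold, recovery is stable under noise without any regularization. If some minimal factorization does not attain equality, then even a single missing entry cannot be recovered, for any choice of $q$. Rank minimization has threshold $n\log n$ in both cases, while $\kappa^{-1}\ge 2q/(q+r)$. So, for these matrices, nonnegative factors need strictly more samples than low rank whenever the nonnegative rank exceeds the rank. Both cases occur at rank three, the first with arbitrarily large $q$.

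## 1 Introduction

The subject of this paper is the following property of a sampled matrix.

**Definition 1 (Recovery with nonnegative factors).** Let $M\in\mathbb R^{n\times n}$ be nonnegative and let $\Omega$ be a set of positions. We say that $M$ is *recovered from $\Omega$ with inner dimension $q$* if model (1) below has a minimizer and every minimizer satisfies $XY=M$.

The two models to be compared are
$$
\text{NMFC:}\quad \min\big\{\|\mathcal P_\Omega(XY-M)\|_F^2:\ X\in\mathbb R_+^{n\times q},\ Y\in\mathbb R_+^{q\times n}\big\},\tag{1}
$$
$$
\text{LRMC:}\quad \min\big\{\operatorname{rank}Z:\ \mathcal P_\Omega(Z-M)=0\big\},\tag{2}
$$
where $\mathcal P_\Omega$ keeps the entries in $\Omega$ and replaces the others by zero.

Xu, Yin, Wen and Zhang [1] proposed (1) as a way to use nonnegativity and low rank together. They point out that $q$ sometimes has to exceed $r=\operatorname{rank}M$, since the nonnegative rank $\operatorname{rank}_+M$ can be larger than $r$. In that situation (1) no longer imposes rank $r$. If the factors had arbitrary signs, one spare dimension would be enough to put any value in a missing position. We ask whether nonnegativity can prevent this, and how many samples it needs to do so.

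We work with the following matrices. Let $\mu,\nu$ be probability measures on $\mathbb R^r$ with compact supports $A,B$ such that $a\cdot b\ge0$ on $A\times B$. Assume that hyperplanes through the origin have measure zero, and that the boundaries of the convex cones $\operatorname{cone}A$ and $\operatorname{cone}B$ are null for $\mu$ and $\nu$, respectively. This holds if the measures have densities, either on $\mathbb R^r$ or on an affine hyperplane missing the origin. Draw $a_1,\dots,a_n\sim\mu$ and $b_1,\dots,b_n\sim\nu$ independently and put
$$
M_{ij}=a_i\cdot b_j .
$$
Each position belongs to $\Omega$ independently with probability $p=p(n)$. The measures stay fixed, and *whp* means with probability tending to one as $n\to\infty$.

A *factorization of size $q$* is a pair of maps $x:A\to\mathbb R^q_+$ and $y:B\to\mathbb R_+^q$ with $x(a)\cdot y(b)=a\cdot b$. Let $q_+$ be the least size. We assume that it is finite, as it is when one of the two cones is polyhedral. Write $\operatorname{rank}x$ for the dimension of the span of $x(A)$, and similarly for $y$. Sylvester's inequality reads
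$$
\operatorname{rank}x+\operatorname{rank}y\le q+r.\tag{3}
$$
We call $(A,B)$ *tight* if every factorization of size $q_+$ attains equality in (3).

Only $q=q_+$ can lead to recovery. For this $q$, we prove that the sharp thresholds for $pn$, the expected number of samples per row, are as follows.

| Case | NMFC | LRMC |
|---|---|---|
| $q=r$ | $\log n$ | $\log n$ |
| $q>r$, tight | $\kappa^{-1}\log n$, with $\frac{2q}{q+r}\le\kappa^{-1}<\infty$ | $\log n$ |
| $q>r$, not tight | fails if any entry is missing | $\log n$ |

For example, let $M_{ij}=1+u_i\cdot v_j$, with $u_i$ uniform in the unit $\ell_1$ ball of the plane. If $v_j$ is uniform in the unit $\ell_\infty$ ball, NMFC needs asymptotically twice as many samples as LRMC. If $v_j$ is uniform in the unit $\ell_1$ ball, NMFC cannot fill in one entry. In both cases $M$ is positive, with rank three and nonnegative rank four.

### 1.1 Related Results

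The closest work is that of Kubjas and Metsälampi [2] on completions of low nonnegative rank. They characterize uniqueness in nonnegative rank one, study existence in ranks two and three, and leave uniqueness beyond rank one for further study. We settle uniqueness for the random model above in every fixed nonnegative rank.

Exact low-rank completion from random entries goes back to Candès and Recht [3], and the optimal order $nr\log n$ is now known for incoherent matrices [4, 5]. Song and Ng [6] give guarantees for nonnegative matrices under the ordinary rank constraint. Soni, Jain, Haupt and Gonella [7] bound the error of penalized estimators with structured factors. The guarantees we know with a spare inner dimension rely on a penalty or on the bias of a particular algorithm, as in Ma and Fattahi [8]. Ours holds for all nonnegative factors that fit the samples.

The correspondence between nonnegative factorizations and lifts of cones is due to Yannakakis [9]; see also [10]. The ranks of the individual factors are used by Gillis and Glineur [11] to bound the nonnegative rank. Together with Sylvester's inequality, they also enter the analysis of singularities of nonnegative factorization by Hayashi, Maeda and Esaki [12]. We know of no earlier link between equality in (3) and completion.

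Three techniques are borrowed. The spectral bound on a cross term in Section 2.4 follows Keshavan, Montanari and Oh [13]. Section 3.3 uses the reflection construction of Ben-Tal and Nemirovski and of Kaibel and Pashkovich [14, 15]. It also uses the parameter count of Fiorini, Rothvoß and Tiwary [16], as refined by Padrol [17].

### 1.2 Organization

Section 2 defines $\kappa$ and proves the threshold theorem together with its stable form. Section 3 makes the comparison with LRMC and works out examples of rank three. Section 4 discusses the scope of the results.

## 2 Threshold and Stability

In this section we scale $A$ and $B$ into the Euclidean unit ball, and $q=q_+$ unless stated otherwise. Rows and columns play symmetric roles. We write $P_E$ for the orthogonal projection onto a subspace $E$, and measure the distance between subspaces by the operator norm $\|P_E-P_{E'}\|$.

### 2.1 Background: Lifts

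For a subspace $G\subset\mathbb R^q\times\mathbb R^r$, define the polyhedral cones
$$
K^\pm(G)=\{u\in\mathbb R^r:\ (z,\pm u)\in G\text{ for some }z\ge0\}.
$$
A *lift* is a pair $(E,F)$ of subspaces with $F=E^\perp$, $A\subset K^+(E)$ and $B\subset K^-(F)$.

A factorization $(x,y)$ gives the orthogonal subspaces
$$
E_x=\operatorname{span}\{(x(a),a):a\in A\},\qquad F_y=\operatorname{span}\{(y(b),-b):b\in B\}.
$$
Since $B$ spans $\mathbb R^r$, the space $E_x$ contains no nonzero vector $(0,u)$. Hence $\dim E_x=\operatorname{rank}x$, and likewise $\dim F_y=\operatorname{rank}y$. This proves (3) and shows that $(E_x,E_x^\perp)$ is a lift. Conversely, orthogonal subspaces $E,F'$ with $A\subset K^+(E)$ and $B\subset K^-(F')$ give a factorization with $E_x\subset E$ and $F_y\subset F'$.

The constant in the threshold is
$$
\kappa=1-\sup\ \max\big\{\mu(K^+(E')),\ \nu(K^-(F'))\big\},\tag{4}
$$
where the supremum is over all lifts $(E,F)$ and all proper subspaces $E'\subsetneq E$ and $F'\subsetneq F$. It measures how much mass must be given up to save one dimension on one side of a lift.

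A *rescaling* multiplies each coordinate $x_t$ by a positive number and divides $y_t$ by the same number. It changes neither the products $x\cdot y$ nor the cones in (4).

**Lemma 2.1.** Let $(E,F)$ be a lift.

(i) For every $a$ in the interior of $\operatorname{cone}A$, there is a strictly positive $x$ with $(x,a)\in E$.

(ii) After a rescaling, every $x\ge0$ with $(x,a)\in E$ and $a\in A$ lies in $[0,1]^q$.

The corresponding statements hold for $F$, with the same rescaling.

*Proof.* Let $\xi_t$ be the supremum of $x_t$ over $x\ge0$ and $a\in A$ with $(x,a)\in E$. Define $\zeta_t$ in the same way from $F$. If either were zero, deleting coordinate $t$ would give a factorization of size $q_+-1$. So both are positive. Since $x_ty_t\le x\cdot y=a\cdot b\le1$, we have $\xi_t\zeta_t\le1$, which gives (ii).

Adding one vector for each $t$ gives $(x^0,a^0)\in E$ with $x^0>0$. If $a$ is an interior point, then $a-sa^0\in K^+(E)$ for small $s>0$. This gives (i). ∎

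**Proposition 2.1.** We have $\kappa>0$ if and only if $(A,B)$ is tight. Moreover,
$$
\kappa\le\frac{q+r}{2q},
$$
and $\kappa=1$ when $q=r$.

*Proof.* If (3) is strict for some factorization, then $F_y\subsetneq E_x^\perp$ and $B\subset K^-(F_y)$, so $\kappa=0$.

Conversely, let $\kappa=0$. By symmetry we may take lifts $(E_k,F_k)$ and hyperplanes $F_k'$ of $F_k$ with $\nu(K^-(F_k'))\to1$. Rescale as in Lemma 2.1(ii), and pass to a subsequence with $E_k\to E$ and $F_k'\to F'$. The limits are orthogonal and their dimensions add up to $q+r-1$. The bound in Lemma 2.1(ii) gives $A\subset K^+(E)$. Almost every $b\in B$ lies in infinitely many of the cones $K^-(F_k')$, and hence, by the same bound, in $K^-(F')$. This cone is closed, so it contains $B$. We obtain a factorization for which (3) is strict.

For the upper bound, take a lift with, say, $\dim F\ge(q+r)/2$. For $b\in B$, the polyhedron $\{y\ge0:(y,-b)\in F\}$ is a nonempty intersection of the orthant with an affine space of dimension $\dim F-r$. It has a vertex, and at least $\dim F-r\ge(q-r)/2$ coordinates vanish there. So $b$ lies in at least $(q-r)/2$ of the $q$ cones $K^-(F\cap\{y_t=0\})$. One of these cones has measure at least $(q-r)/(2q)$, and its subspace is proper by Lemma 2.1(i).

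Both members of a lift project onto $\mathbb R^r$. If $q=r$, both therefore have dimension $r$. The cone of a proper subspace then lies in a hyperplane, so $\kappa=1$. ∎

### 2.2 Main Theorem

**Theorem 2.1.** Fix $\varepsilon\in(0,1)$.

(a) Whp, $\operatorname{rank}M=r$ and $\operatorname{rank}_+M=q_+$. On this event, no inner dimension other than $q_+$ recovers $M$ from an incomplete set of entries.

Now let $q=q_+$.

(b) Suppose that $(A,B)$ is not tight. Almost surely, for every position $(i,j)$, there is a feasible product $XY$ in (1) that differs from $M$ at $(i,j)$ and nowhere else.

(c) Suppose that $(A,B)$ is tight and $pn\le(1-\varepsilon)\kappa^{-1}\log n$. Then whp $M$ is not recovered.

(d) Suppose that $(A,B)$ is tight and $pn\ge(1+\varepsilon)\kappa^{-1}\log n$. Then whp $M$ is recovered. More precisely, there are $c,C>0$, depending only on $\mu,\nu,\varepsilon$, such that whp all $X\in\mathbb R_+^{n\times q}$ and $Y\in\mathbb R_+^{q\times n}$ satisfy
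$$
\|\mathcal P_\Omega(XY-M)\|_F\le c\,pn\quad\Longrightarrow\quad \|XY-M\|_F\le \frac{C}{\sqrt p}\,\|\mathcal P_\Omega(XY-M)\|_F .\tag{5}
$$

No bound on the factors is assumed in (5), and they need not be close to an exact factorization.

The proof occupies the next two subsections. We write $x_i$ for row $i$ of $X$ and $y_j$ for column $j$ of $Y$, and put
$$
\hat x_i=(x_i,a_i),\qquad \hat y_j=(y_j,-b_j),\qquad D=XY-M .
$$
Thus $D_{ij}=\hat x_i\cdot\hat y_j$.

### 2.3 Failure of Recovery

**Lemma 2.2.** Fix a lift $(E,F)$ and a hyperplane $F'$ of $F$. The following holds almost surely. Let $i$ be a row, $j_0$ a column, and $J$ a set of columns with $j_0\notin J$ and $b_j\in K^-(F')$ for all $j\in J$. Then there are feasible $X,Y$ such that $D$ vanishes outside row $i$ and on $\{i\}\times J$, while $D_{ij_0}\ne0$.

*Proof.* Write $F'=F\cap v^\perp$ with $0\neq v\in F$. Since $E$ projects onto $\mathbb R^r$, the vector $v$ is congruent modulo $E$ to some $(w,0)$. Hence
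$$
F'=\{(y,-b)\in F:\ w\cdot y=0\}.
$$
Almost surely all $a_k$ and $b_j$ are interior points of their cones. Choose nonnegative $x_k,y_j$ with $\hat x_k\in E$ and $\hat y_j\in F$, such that $x_i>0$ and $\hat y_j\in F'$ for $j\in J$.

We can also arrange that $w\cdot y_{j_0}\neq0$. If $F$ contains a vector $(z,0)$ with $w\cdot z\ne0$, take $y_{j_0}>0$ and move it slightly along $z$. Otherwise $w\cdot y$ is, on $F$, a nonzero linear function of $b$, and almost surely it vanishes at none of the $b_j$.

Now $XY=M$. Replace $x_i$ by $x_i+sw$, where $s>0$ is small enough to keep it positive. ∎

*Proof of Theorem 2.1(b).* Take a factorization for which (3) is strict. Apply Lemma 2.2 to the lift $(E_x,E_x^\perp)$ and to a hyperplane $F'\supset F_y$, with $J$ consisting of all columns but one. ∎

*Proof of Theorem 2.1(c).* By (4) and symmetry, we may fix a lift and a hyperplane $F'$ of $F$ such that $\kappa_1=1-\nu(K^-(F'))$ satisfies $\kappa\le\kappa_1<\kappa/(1-\varepsilon)$. Whp, $(\kappa_1+o(1))n$ columns have $b_j\notin K^-(F')$. Given the $b_j$, each row independently has no sample in these columns with probability
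$$
(1-p)^{(\kappa_1+o(1))n}\ge n^{-(1-\varepsilon)\kappa_1/\kappa-o(1)}\gg 1/n .
$$
So whp there is such a row $i$. Apply Lemma 2.2 with $J$ the set of sampled columns of row $i$, and with any $j_0$ such that $b_{j_0}\notin K^-(F')$. ∎

### 2.4 Recovery

We first show that an approximate factorization lies near a lift. Let $\mathcal L$ be the set of subspaces $E$ with the following two properties: every $a\in A$ has some $x\in[0,2]^q$ with $(x,a)\in E$, and every $b\in B$ has some $y\in[0,2]^q$ with $(y,-b)\in E^\perp$. This set is compact.

**Lemma 2.3.** For every $q$ and $\sigma>0$, there is $\delta\in(0,1)$ with the following property. Let $U\subset[0,2]^q\times A$ and $V\subset[0,2]^q\times(-B)$ be finite sets whose projections are $\delta$-dense in $A$ and $-B$. Suppose that $|u\cdot v|\le\delta$ on $U\times V$. Then there is $E_0\in\mathcal L$ such that every point of $U$ is within $\sigma$ of $E_0$ and every point of $V$ is within $\sigma$ of $E_0^\perp$.

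*Proof.* Otherwise there are counterexamples $(U_k,V_k)$ with $\delta_k\to0$. Along a subsequence they converge in Hausdorff distance to compact sets $U,V$. These are orthogonal and project onto $A$ and $-B$. So $E_0=\operatorname{span}U$ belongs to $\mathcal L$, and it has the required property for large $k$, a contradiction. ∎

*Proof of Theorem 2.1(a).* Almost surely any $r$ of the $a_i$ are independent, and so are any $r$ of the $b_j$. Thus $\operatorname{rank}M=r$. Clearly $\operatorname{rank}_+M\le q_+$.

Since $M_{ij}\le1$, any nonnegative factors of $M$ can be rescaled to have entries in $[0,1]$. For fixed $\delta$, the $a_i$ and $b_j$ are whp $\delta$-dense in $A$ and $B$. For $q<q_+$ the set $\mathcal L$ is empty, so Lemma 2.3 excludes factors of that size. For $q>q_+$, a spare rank-one term can be used to increase any one missing entry. ∎

The next lemma turns nonnegativity and the definition of $\kappa$ into uniform estimates.

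**Lemma 2.4.** Let $0<\kappa'<\kappa$. There are constants $R\ge1$ and $\tau\in(0,1)$, and finite families $\mathcal S,\mathcal T$ of Borel subsets of $A,B$ of measure greater than $\kappa'$, such that the following holds for all $E$ sufficiently close to $\mathcal L$, with $F=E^\perp$.

(i) For all $\hat x\in\mathbb R_+^q\times A$ and $\hat y\in\mathbb R_+^q\times(-B)$,
$$
|\hat x|\le R\max(1,|P_F\hat x|),\qquad |\hat y|\le R\max(1,|P_E\hat y|).
$$

(ii) For every unit vector $w\in F$, there is $T\in\mathcal T$ such that
$$
\max(|w\cdot\hat y|,\ |P_E\hat y|)>\tau\quad\text{for all }\hat y\in\mathbb R_+^q\times(-T).
$$

(iii) For every unit vector $w\in E$, there is $S\in\mathcal S$ such that
$$
\max(|w\cdot\hat x|,\ |P_F\hat x|)>\tau\quad\text{for all }\hat x\in\mathbb R_+^q\times S.
$$

*Proof.* (i) Let $E_0\in\mathcal L$. By Lemma 2.1(i), there is $s>0$ such that, for every $E$ near $E_0$, the space $F$ contains a unit vector $v$ whose first $q$ coordinates are at least $s$. For $\hat x=(x,a)$ with $x\ge0$, we get
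$$
s\|x\|_1\le v\cdot\hat x+1\le|P_F\hat x|+1 .
$$
The same argument applies to $\hat y$. Compactness of $\mathcal L$ gives a uniform $R$.

(ii) Fix $E_0\in\mathcal L$ and a unit vector $w_0\in E_0^\perp$. The continuous function
$$
\omega(b)=\min_{y\in[0,R]^q}\max\big(|w_0\cdot(y,-b)|,\ |P_{E_0}(y,-b)|\big)
$$
can vanish only on $K^-(E_0^\perp\cap w_0^\perp)$. By (4), $\nu(\omega>0)\ge\kappa$. So for some $s\in(0,1)$, the set $T=\{b\in B:\omega(b)>2s\}$ has measure greater than $\kappa'$.

For $(E,w)$ in a neighborhood of $(E_0,w_0)$, the maximum in (ii) exceeds $s$ on $[0,R]^q\times(-T)$. If $y\ge0$ lies outside $[0,R]^q$, then $|\hat y|>R$, and (i) gives $|P_E\hat y|>1>s$.

Finitely many such neighborhoods cover the compact set of pairs $(E_0,w_0)$. By compactness they also cover all pairs $(E,w)$ with $E$ sufficiently close to $\mathcal L$ and $w$ a unit vector of $E^\perp$. This defines $\mathcal T$. Part (iii) is symmetric, and we let $\tau$ be the least of the finitely many numbers $s$. ∎

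Put $d=pn$, and let $H$ be the zero–one matrix of $\Omega$.

**Lemma 2.5.** Let $\mathcal S,\mathcal T$ be finite families of sets of measure greater than $\kappa'>0$, and let $d\ge(1+\varepsilon')(\log n)/\kappa'$ for a fixed $\varepsilon'>0$. There is $\eta\in(0,1)$ such that, for any fixed $0<\beta\le\gamma\le1$, the following statements and their transposes hold whp.

(i) For each $T\in\mathcal T$, every row has at least $\eta d$ sampled columns $j$ with $b_j\in T$.

(ii) $\|H-p\mathbf 1\mathbf 1^\top\|\le\beta d/2$.

(iii) Every block $I\times J$ with $|I|,|J|\ge\beta n$ contains at least $\beta^2dn/2$ samples.

(iv) If $|J|\le\gamma n$, then at most $16\gamma|J|/\eta^2$ rows have $\eta d/2$ or more samples in $J$.

*Proof.* The count in (i) is binomial with mean at least $\kappa'd$. By the Chernoff bound, it is less than $\eta d$ with probability at most
$$
\exp\big(-d\,[\kappa'-\eta\log(e\kappa'/\eta)]\big).
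$$
For small $\eta$ this is $o(1/n)$, and a union bound gives (i).

For a random graph on $N$ vertices with independent edges of probability at most $\Delta/N$, where $\Delta\ge c_0\log N$, the adjacency matrix is whp within $O(\sqrt\Delta)$ of its expectation in operator norm [18, Theorem 5.2]. Applied to the bipartite graph of $\Omega$, this gives (ii).

With $s=\sqrt{|I||J|}\ge\beta n$, part (ii) shows that the block in (iii) contains at least $ps^2-\beta ds/2\ge\beta^2dn/2$ samples. Part (iv) follows from
$$
|H\mathbf 1_J|\le p\sqrt n\,|J|+\tfrac12\beta d\sqrt{|J|}\le2d\sqrt{\gamma|J|}.\qquad∎
$$

*Proof of Theorem 2.1(d).* We choose the constants in the following order.

- Take $\kappa'\in(\kappa/(1+\varepsilon),\kappa)$. Take $R,\tau,\mathcal S,\mathcal T$ from Lemma 2.4 and $\eta$ from Lemma 2.5.
- Take $\sigma\le\tau$ small enough for Step 2 below, and then $\delta$ from Lemma 2.3.
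- Partition each of $[0,2]^q\times A$ and $[0,2]^q\times(-B)$ into at most $L$ cells, so that the inner product varies by at most $\delta/2$ on each product of two cells.
- Cover $A$ and $B$ by finitely many balls of radius $\delta/2$ centered in these sets. Each ball has positive measure. Take $\gamma>0$ smaller than all these measures and such that
$$
\gamma\le\kappa'/2,\qquad 8\gamma/\eta+2R^2\sqrt\gamma\le\eta\tau^2/4.\tag{6}
$$
- Put $\beta=\gamma/(q+L)$ and $c=\min\{\beta\delta/3,\ \eta\tau^2/(6R)\}$.

Whp the conclusions of Lemma 2.5 hold, each ball contains more than $\gamma n$ of the corresponding points $a_i$ or $b_j$, and each set in $\mathcal S$ or $\mathcal T$ contains at least $\kappa'n$ of them. The rest of the proof is deterministic. Let $X,Y\ge0$ satisfy $\rho:=\|\mathcal P_\Omega D\|_F\le cd$.

**Step 1: most rows and columns lie near a lift.** By Lemma 2.5(iii), every block with both sides at least $\beta n$ contains an entry with $|D_{ij}|\le\delta/2$. Indeed, otherwise $\rho^2\ge\beta^2\delta^2dn/8>c^2d^2$.

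Let $\xi_t$ be the $\lceil\beta n\rceil$-th largest entry in column $t$ of $X$, and define $\zeta_t$ in the same way from row $t$ of $Y$. Apply the previous observation to the block on which $X_{it}\ge\xi_t$ and $Y_{tj}\ge\zeta_t$. Nonnegativity gives $\xi_t\zeta_t\le1+\delta/2$. We rescale so that $\xi_t,\zeta_t\le2$ for all $t$.

Discard the at most $q\beta n$ rows with $x_i\notin[0,2]^q$. Then discard the rows whose cell contains fewer than $\beta n$ of the $\hat x_i$. Do the same for the columns. The remaining sets $I_0,J_0$ each omit at most $\gamma n$ indices.

Each pair of remaining cells contains an entry with $|D_{ij}|\le\delta/2$, so $|D_{ij}|\le\delta$ on all of $I_0\times J_0$. The remaining $a_i$ and $b_j$ meet every ball, so they are $\delta$-dense. Lemma 2.3 gives $E_0\in\mathcal L$, with $F_0=E_0^\perp$, such that
$$
|P_{F_0}\hat x_i|\le\sigma\quad(i\in I_0),\qquad |P_{E_0}\hat y_j|\le\sigma\quad(j\in J_0).
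$$

**Step 2: choice of the subspace.** Put $\Sigma=\frac1n\sum_{i\in I_0}\hat x_i\hat x_i^\top$. Each $S\in\mathcal S$ contains $a_i$ for at least $\kappa'n/2$ indices $i\in I_0$. Lemma 2.4(iii) therefore gives $w^\top\Sigma w\ge\lambda:=\kappa'\tau^2/2$ for every unit vector $w\in E_0$.

Let $E$ be spanned by $\dim E_0$ leading eigenvectors of $\Sigma$, and let $F=E^\perp$. Then $\operatorname{tr}(P_F\Sigma)\le\operatorname{tr}(P_{F_0}\Sigma)\le\sigma^2$. For a unit vector $v\in F$, it follows that
$$
\sqrt\lambda\,|P_{E_0}v|\le|\Sigma^{1/2}v|+|\Sigma^{1/2}P_{F_0}v|\le2\sigma .
$$
Since $E$ and $E_0$ have the same dimension, $\|P_E-P_{E_0}\|\le2\sigma/\sqrt\lambda$.

For all rows and columns, write
$$
\hat x_i=e_i+f_i,\qquad \hat y_j=g_j+h_j,\qquad e_i,h_j\in E,\quad f_i,g_j\in F .
$$
Then
$$
D_{ij}=f_i\cdot g_j+e_i\cdot h_j.\tag{7}
$$
The vectors indexed by $I_0$ and $J_0$ have norm at most $2\sqrt q+1$. If $\sigma$ is small enough, then Lemma 2.4 applies to $E$, and
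$$
|f_i|\le\tau\ \ (i\in I_0),\qquad |h_j|\le\tau\ \ (j\in J_0),\qquad \sum_{i\in I_0}f_ie_i^\top=nP_F\Sigma P_E=0.\tag{8}
$$

**Step 3: a truncated estimate for all rows and columns.** The discarded vectors may be arbitrarily large, so we normalize them. Let $\tilde e_i,\tilde f_i$ be $e_i,f_i$ divided by $\max(1,|f_i|)$. Let $\tilde g_j,\tilde h_j$ be $g_j,h_j$ divided by $\max(1,|h_j|)$. By Lemma 2.4(i), $|\tilde e_i|,|\tilde g_j|\le R$. Put
$$
\phi^2=\sum_i|\tilde f_i|^2,\qquad\psi^2=\sum_j|\tilde h_j|^2 .
$$
The divisors are at least one, so (7) gives
$$
\rho^2\ge\sum_\Omega(\tilde f_i\cdot\tilde g_j)^2+\sum_\Omega(\tilde e_i\cdot\tilde h_j)^2+2\sum_{i,j}H_{ij}\,\big\langle\tilde f_i\tilde e_i^\top,\ \tilde g_j\tilde h_j^\top\big\rangle.\tag{9}
$$

For the last term, split $H$ into $p\mathbf 1\mathbf 1^\top$ and a remainder of norm at most $\sqrt\gamma\,d$. By (8), the rows in $I_0$ contribute zero in total to $\sum_i\tilde f_i\tilde e_i^\top$. Hence
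$$
\Big\|\sum_i\tilde f_i\tilde e_i^\top\Big\|_F\le R\sqrt{\gamma n}\,\phi,\qquad \Big\|\sum_j\tilde g_j\tilde h_j^\top\Big\|_F\le R\sqrt n\,\psi .
$$
Each of the two parts of $H$ therefore contributes at most $R^2\sqrt\gamma\,d\,\phi\psi$ in absolute value to the sum over $i,j$. So the last term of (9) is at least $-2R^2\sqrt\gamma\,d(\phi^2+\psi^2)$.

For the first term, let $J_1=\{j:|h_j|>\tau\}$. We have $|J_1|\le\gamma n$ by (8), and also $|J_1|\le\psi^2/\tau^2$. By Lemma 2.5(iv), at most $16\gamma\psi^2/(\eta\tau)^2$ rows have $\eta d/2$ or more samples in $J_1$. Each of them contributes at most one to $\phi^2$.

Take any other row with $f_i\ne0$, and let $T$ be given by Lemma 2.4(ii) for $w=f_i/|f_i|$. The row has at least $\eta d/2$ sampled columns $j\notin J_1$ with $b_j\in T$. For these columns, $\tilde g_j=g_j$ and $|w\cdot g_j|=|w\cdot\hat y_j|>\tau$. Consequently
$$
\sum_\Omega(\tilde f_i\cdot\tilde g_j)^2\ge\frac{\eta\tau^2d}{2}\,\phi^2-\frac{8\gamma d}{\eta}\,\psi^2 .
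$$
The second term of (9) satisfies the symmetric bound. Adding the three estimates and using (6), we obtain
$$
\phi^2+\psi^2\le\frac{4\rho^2}{\eta\tau^2d}.\tag{10}
$$
If $\rho=0$, then all $f_i$ and $h_j$ vanish, and $D=0$ by (7). This proves exact recovery.

**Step 4: removing the truncation.** By (10) and the choice of $c$, the number of columns with $|h_j|>\tau/(2R)$ is at most
$$
4R^2\psi^2/\tau^2\le16R^2c^2d/(\eta\tau^4)\le\eta d/2 .
$$
Consider a row with $|f_i|>1$, so that $|e_i|\le R|f_i|$, and take $T$ for $w=f_i/|f_i|$. The row has at least $\eta d/2$ sampled columns with $b_j\in T$ and $|h_j|\le\tau/(2R)$. For each of them, (7) gives
$$
|D_{ij}|\ge\tau|f_i|-R|f_i|\cdot\frac{\tau}{2R}=\frac{\tau|f_i|}2 .
$$
The sum of $|f_i|^2$ over such rows is thus at most $8\rho^2/(\eta\tau^2d)$. With (10) and the symmetric argument, we get
$$
\sum_i|f_i|^2,\ \sum_j|h_j|^2\le\frac{12\rho^2}{\eta\tau^2d}\le n .
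$$
Lemma 2.4(i) now gives $\sum_i|e_i|^2\le2R^2n$ and $\sum_j|g_j|^2\le2R^2n$. By (7),
$$
\|D\|_F\le2\Big(\frac{12\rho^2}{\eta\tau^2d}\Big)^{1/2}(2R^2n)^{1/2}\le\frac{10R}{\tau\sqrt\eta}\cdot\frac{\rho}{\sqrt p}.
$$
This is (5). ∎

The estimate carries over to noisy data.

**Corollary 2.1.** Under the hypotheses of Theorem 2.1(d), whp the following holds for every matrix $N$ with $\|\mathcal P_\Omega N\|_F\le c\,pn/2$. Model (1) with data $M+N$ attains its minimum, and every minimizer satisfies
$$
\|XY-M\|_F\le2Cp^{-1/2}\|\mathcal P_\Omega N\|_F .
$$

*Proof.* A product that fits the data at least as well as $M$ has $\|\mathcal P_\Omega(XY-M)\|_F\le2\|\mathcal P_\Omega N\|_F$, so (5) applies. Such products form a bounded set. Their factors can be rescaled into a compact set, so the minimum is attained. ∎

For $p\le1/2$, the range $c\,pn$ in (5) has the best possible order. Start from exact factors and set $y_j=0$ for every sampled column of the first row. Whp these columns contain $O(d^2)$ samples, so the sampled residual is $O(d)$. Multiplying $x_1$ by a large number leaves this residual unchanged and makes the error on the missing entries of the first row arbitrarily large.

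## 3 Comparison and Examples

### 3.1 The Threshold for LRMC

We claim no novelty for the following baseline. A proof is included because the comparison needs the exact constant.

**Proposition 3.1.** If $pn\ge(1+\varepsilon)\log n$, then whp $M$ is the unique solution of (2). If $pn\le(1-\varepsilon)\log n$, then whp it is not.

*Proof.* In the second case, whp some row has no sample, and doubling that row preserves the rank.

In the first case, use Lemma 2.5 with $\mathcal S=\{A\}$, $\mathcal T=\{B\}$, $\kappa'$ close to one, and $\beta=\gamma=\eta^2/32$. Fix $M$, and consider all matrices $D=XY-M$ with real factors of inner dimension $r$.

Any $k$ polynomials of degree at most two in $s$ variables have at most $\binom{2k+s}{s}$ zero patterns [19]. Here $s=2nr$, and $\binom{21s}{s}<2^{10s}$. So the supports of the matrices $D$ form a family of VC dimension at most $v=20nr$. For such a family and fixed $\alpha>0$, a sample of $O_\alpha(v)$ independent uniform positions meets every member of density at least $\alpha^2$, with probability at least $1-e^{-v}$ [20, Theorem 2.1]. Take $\alpha=\gamma/(2r)$. Given its size, $\Omega$ can be coupled to contain $|\Omega|$ independent uniform positions, and $|\Omega|/n\to\infty$ in probability. So whp every $D$ that vanishes on $\Omega$ has at most $\alpha^2n^2$ nonzero entries.

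At most $\alpha n$ rows of such a $D$ have more than $\alpha n$ nonzero entries. The other rows are spanned by at most $2r$ of them, so they are supported on at most $2r\alpha n$ columns. Hence $D$ vanishes on a block $I\times J$ with $|I^c|,|J^c|\le\gamma n$. Enlarge it to a maximal zero block.

Since $M_{I,J}$ has rank $r$, the $x_i$ with $i\in I$ span $\mathbb R^r$. Every linear relation among the $b_j$, $j\in J$, therefore holds among the $y_j$ as well. Any $r$ of the $b_j$ form a basis. So a row of $D$ with $r$ zeros in $J$ vanishes on all of $J$.

By maximality, each row outside $I$ has fewer than $r$ samples in $J$, and hence at least $\eta d/2$ samples in $J^c$. Lemma 2.5(iv) gives $|I^c|\le|J^c|/2$. By symmetry $|J^c|\le|I^c|/2$, so $D=0$. ∎

### 3.2 Two Squares

Let $\Diamond=\{u\in\mathbb R^2:|u_1|+|u_2|\le1\}$ and $\square=[-1,1]^2$, and put $a=(1,u)$ and $b=(1,v)$. The cones over $\Diamond$ and $\square$ are dual to each other. They give the classical example of a gap between rank and nonnegative rank [21].

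**Proposition 3.2.** Let $u$ be uniform in $\Diamond$.

(i) If $v$ is uniform in $\Diamond$, then $r=3$, $q_+=4$ and $\kappa=0$.

(ii) If $v$ is uniform in $\square$, then $r=3$, $q_+=4$ and $\kappa=1/2$.

*Proof.* (i) For $s\in\{\pm1\}^2$, put $x_s=(1+s\cdot u)/2$ and $y_s=(1+s\cdot v)/2$. This is a factorization of size four, and $\operatorname{rank}x+\operatorname{rank}y=6<7$.

A factorization of size three would give a lift with $\dim F=3$. Then $K^-(F)$ would be an intersection of three half-spaces that contains $B$ and lies in the dual cone of $A$. So a triangle would fit between $\Diamond$ and $\square$. This is impossible, because a triangle in $\square$ has area at most $2$, which is the area of $\Diamond$.

(ii) We have $q_+\ge4$ by (i). Writing $v$ as a convex combination of the corners of $\square$ gives $q_+\le4$. The dimensions in any lift are three and four. As $\Diamond$ is an affine image of $\square$, it suffices to treat $\dim E=3$.

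Then $E=\{(Wa,a):a\in\mathbb R^3\}$ for a $4\times3$ matrix $W$, and duality gives $\{a:Wa\ge0\}=\operatorname{cone}A$. After a rescaling, the rows of $W$ are the vectors $(1,v_t)$, where $v_1,\dots,v_4$ are the corners of $\square$ in cyclic order. Also $F=\{(y,-W^\top y):y\in\mathbb R^4\}$.

Proper subspaces of $E$ give cones of measure zero. A hyperplane $\{w\cdot y=0\}$ of $F$ gives the cone over
$$
\Pi_w=\Big\{\sum_ty_tv_t:\ y\ge0,\ \sum_ty_t=1,\ w\cdot y=0\Big\}.
$$
We show that $\Pi_w$ covers at most half of the square. Equality holds for $w=(1,0,0,0)$, so this will finish the proof. Take the corners to be $(0,0),(1,0),(1,1),(0,1)$. Unless two entries of $w$ are positive and two are negative, $\Pi_w$ has at most three vertices, and the claim is clear.

Suppose that the signs alternate, and put $s_t=|w_t|+|w_{t+1}|$, with indices modulo four. Then $\Pi_w$ omits four corner triangles of total area
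$$
\frac12\sum_t\frac{w_t^2}{s_{t-1}s_t}\ge\frac12\cdot\frac{(\sum_t|w_t|)^2}{(s_1+s_3)(s_2+s_4)}=\frac12,
$$
by the Cauchy–Schwarz inequality.

Otherwise we may assume that the signs are $(+,+,-,-)$. One diagonal of the quadrilateral $\Pi_w$ joins points $(s,s)$ and $(1-t,t)$ with $s,t\in[0,1]$. The other is a vector $(1,\lambda)$ with $|\lambda|\le1$. The area is
$$
\tfrac12\big|(1-t-s)\lambda-(t-s)\big|\le\tfrac12\big(|1-t-s|+|t-s|\big)\le\tfrac12 .\qquad∎
$$

The factor $\kappa^{-1}$ can also be finite and arbitrarily large. Draw $v$ uniformly from $\square$ with probability $\theta>0$, and uniformly from $\Diamond$ otherwise. The supports are those of (ii), so the pair is tight. For $w=(1,-1,1,-1)$ we have $\Pi_w=\Diamond$, and hence $0<\kappa\le\theta/2$.

### 3.3 Rank Three with Large Inner Dimension

Recovery remains possible when the inner dimension is far larger than the rank.

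**Theorem 3.1.** For every odd $q\ge5$, there are measures $\mu,\nu$ with $r=3$, $q_+=q$ and $\kappa>0$.

*Proof.* Write $q=2k-1$. We construct a polygon with so many independent parameters that no factorization of size $q$ can make (3) strict.

First, there is a simple $k$-dimensional polytope $Q$ with $q$ facets, and an affine map $\pi$ to the plane, that sends the vertices of $Q$ to distinct points of the parabola $\{(s,s^2)\}$. For $k=2$, take a triangle. Given $(Q,\pi)$, choose $m$ larger than the first coordinate $\pi_1$ on $Q$, and put
$$
Q'=\{(z,\lambda):z\in Q,\ 0\le\lambda\le m-\pi_1(z)\},\qquad \pi'(z,\lambda)=\pi(z)+2\lambda(1,2m).
$$
Combinatorially, $Q'$ is a prism over $Q$, so it is simple and has two more facets. A vertex with parameter $s$ on the parabola gives two vertices, with parameters $s$ and $2m-s$.

Choose coordinates in which $\pi$ keeps the first two coordinates and $Q=\{z:c_t\cdot z\le1,\ t\le q\}$. Perturb the $c_t$ slightly so that their $qk$ entries are algebraically independent over $\mathbb Q$. The polytope stays simple, and its vertices still project to distinct vertices of the polygon $P=\pi(Q)$.

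Let $\mu$ and $\nu$ be uniform on
$$
A=\{1\}\times P,\qquad B=\{1\}\times\{v:\ 1+u\cdot v\ge0\text{ for all }u\in P\}.
$$
Their cones are dual to each other. By Farkas' lemma, each function $1+v\cdot\pi(z)$ with $(1,v)\in B$ is a nonnegative combination of the $q$ functions $1-c_t\cdot z$. No constant term is needed, because $Q$ is bounded. This gives a factorization of size $q$.

Let $\mathbb F$ be the field generated by the coordinates of the vertices of $P$. We claim that its transcendence degree satisfies
$$
\operatorname{trdeg}\mathbb F\ge qk-(k+1)(k-2)=k^2+2.\tag{11}
$$
Adjoin to $\mathbb F$ the last $k-2$ coordinates of one vertex of $Q$ and of its $k$ neighbors, and call the result $\mathbb F'$. Suppose that a vertex $z$ and all its neighbors have coordinates in $\mathbb F'$. Let $z'$ be a neighbor of $z$, and let $z''\ne z$ be a neighbor of $z'$. Since $Q$ is simple, these three vertices lie in a two-dimensional face. That face contains a second neighbor $z^*$ of $z$. The projections of $z^*,z,z'$ are affinely independent. So the barycentric coordinates of $z''$ with respect to $z^*,z,z'$ can be computed in the plane, and they lie in $\mathbb F$. Hence $z''$ has coordinates in $\mathbb F'$.

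The graph of $Q$ is connected, so all vertices have coordinates in $\mathbb F'$. The same is then true of the $c_t$, which proves (11).

Now suppose that a factorization $(x,y)$ of size $q$ makes (3) strict. Since $q+3=2k+2$, one of the spaces $\operatorname{span}\{(x(a),a)\}$ and $\operatorname{span}\{(y(b),b)\}$ has dimension $g\le k$. Call it $G$. The cone $K^+(G)$ contains one of the two supports and lies in the dual cone of the other. It therefore equals $\operatorname{cone}A$ or $\operatorname{cone}B$.

As coordinates on $G$, use the last three coordinates and $g-3$ of the first $q$. Then
$$
K^+(G)=\{u\in\mathbb R^3:\ W_1u+W_2z\ge0\text{ for some }z\in\mathbb R_+^{g-3}\},
$$
where $W=[W_1\ W_2]$ has $\ell=q+3-g$ rows and $g$ columns. Positive scalings of the rows of $W$ and of the columns of $W_2$ do not change this cone. We may thus assume that the first column of $W_1$ and the first row of $W_2$ have entries in $\{0,\pm1\}$. These are $\ell+g-3=q$ entries. The field generated by the entries of $W$ then has transcendence degree at most
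$$
\ell g-q\le k(k+2)-(2k-1)=k^2+1 .
$$
By Fourier–Motzkin elimination, $K^+(G)$ and its dual are defined over this field. So the field contains $\mathbb F$, which contradicts (11).

Every factorization of size $q$ therefore attains equality in (3). A smaller factorization, padded with zeros, would not. Hence $q_+=q$, the pair is tight, and $\kappa>0$ by Proposition 2.1. ∎

## 4 Conclusions

Nonnegativity alone can make a factorization with more dimensions than the rank recover a matrix exactly and stably. In the random model studied here, this happens precisely when all minimal factorizations attain equality in Sylvester's inequality. The number of samples is then $\kappa^{-1}$ times that of rank minimization, and this factor exceeds one whenever the two ranks differ. In the remaining case, no missing entry can be recovered.

The results concern model (1) and say nothing about whether a given algorithm finds a minimizer. The bound (5) does apply to every nonnegative pair, including the iterates $(U_k,V_k)$ of the alternating direction method in [1], so a small sampled residual certifies a small total error. Our assumptions exclude growing ranks and distributions with mass on the boundary of their cones, as arise from sparse factors. They also exclude the approximately low-rank images on which [1] reports gains from nonnegativity. The thresholds in those settings are not determined here.
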